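# Distributionally robust chance constrained geometric optimization with exact covariance is $\Sigma_2^p$-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies geometric programs with one distributionally robust chance constraint whose $I$ coefficients are nonnegative and have a prescribed mean and covariance matrix. Liu, Lisser and Chen gave a copositive reformulation when the covariance is only bounded from above, and noted that it is no longer equivalent when the covariance is known exactly. We show that the exact model is hard for the second level of the polynomial hierarchy. For every fixed $\delta\in(0,1/2)$ there is $\gamma>0$ such that it is $\Sigma_2^p$-hard to distinguish optimal value at most $1$ at risk level $\delta$ from optimal value at least $I^\gamma$ at risk level $1-\delta$. The decisions are continuous, the moments are strictly feasible, and the result also holds for one linear chance constraint. For a natural input model with bounded decisions, the constant-gap problem is $\Sigma_2^p$-complete. Unless the hierarchy collapses, no mixed-integer linear or well-bounded convex copositive reformulation can be constructed in polynomial time, even approximately.

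**Keywords:** Distributionally robust optimization; Chance constraints; Geometric programming; Copositive programming; Polynomial hierarchy

## 1 Introduction

The constraints of a geometric program are posynomial inequalities in positive variables. We consider one posynomial with a random coefficient vector $c\in\mathbb R_+^I$,
$$g(t,c)=\sum_{i=1}^I c_iw_i(t),\qquad w_i(t)=\prod_{j=1}^M t_j^{a_{ij}},$$
and the problem
$$(P_\epsilon)\qquad \operatorname{val}(\epsilon)=\inf_{t_0>0,\ t\in T}\ t_0\quad\text{s.t.}\quad \inf_{F\in\mathcal F}\mathbb P_F\big(g(t,c)\le t_0\big)\ge 1-\epsilon. \tag{1}$$
Here $\epsilon\in(0,1)$, and the exponents are integers written in unary. The set $T$ is given by deterministic monomial constraints:
$$T=\{(\Lambda^{\xi_1},\dots,\Lambda^{\xi_M}):\xi\in\Xi\},$$
where $\Lambda\ge2$ is an integer and $\Xi\subseteq[0,1]^M$ is a nonempty rational polytope. Since only one row is random, $(P_\epsilon)$ is a special case of both the individual and the joint model of Liu, Lisser and Chen (2019).

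Two uncertainty sets combine nonnegativity with the first two moments:
$$\mathcal F^{\preceq}=\{F:\ \mathbb P_F(c\ge0)=1,\ \mathbb E_Fc=\mu,\ \operatorname{Cov}_Fc\preceq\Gamma\},$$
$$\mathcal F^{=}=\{F:\ \mathbb P_F(c\ge0)=1,\ \mathbb E_Fc=\mu,\ \operatorname{Cov}_Fc=\Gamma\}.$$
Without the support condition, both lead to the same Chebyshev constraint. With it, they differ.

**Example:** Let $\mu=\mathbf 1/I$ and $\Gamma=\operatorname{diag}(\mu)-\mu\mu^\top$. Under any law in $\mathcal F^=$ we have $\mathbb E c_ic_j=0$ for $i\ne j$ and $\operatorname{Var}(\sum_ic_i)=0$. Hence $c$ is uniform on the unit vectors. For $\epsilon=1/I$, the chance constraint says that at most one monomial exceeds $t_0$, which is a disjunction.

Theorem 9 of Liu et al. reformulates the problem over $\mathcal F^{\preceq}$ with copositive constraints. The remark following it explains that for $\mathcal F^=$ the method gives only a bound, because a minimum and a maximum are exchanged. We ask whether a different copositive reformulation, or one with integer variables, can cover $\mathcal F^=$. The next section places this question in the literature and states our answer.

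## 2 Literature review

An individual linear chance constraint with known mean and covariance and unrestricted support is a second-order cone constraint (El Ghaoui et al., 2003). Tractable conic reformulations also exist when a covariance bound is combined with a convex support (Hanasusanto et al., 2015). For geometric programs, Valli et al. (2026) develop solution methods for two of the other uncertainty sets of Liu et al.

The closest earlier lower bound is due to Bertsimas and Popescu (2005). They proved that computing tight probability bounds from two moments on $\mathbb R_+^n$ is NP-hard. The related membership problem for the completely positive cone is NP-hard as well (Dickinson and Gijben, 2014). NP-hardness is also known for chance constraints with finitely many scenarios (Luedtke et al., 2010) and for ambiguous joint chance constraints (Hanasusanto et al., 2017).

NP-hardness does not exclude a copositive reformulation. Indeed, several hard worst-case expectation problems over $\mathcal F^=$ have exact completely positive formulations (Natarajan et al., 2011; Unluturk et al., 2026). A stronger obstruction is hardness for $\Sigma_2^p$, the class of problems of the form $\exists y\,\forall x$ with a polynomial-time predicate. Such hardness is known for many discrete robust and bilevel problems (Grüne and Wulf, 2025), and is the standard evidence against compact integer programs (Woeginger, 2021). We know of no earlier result of this kind for a single mean-covariance chance constraint with continuous decisions.

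Two ideas in our proof are borrowed. Vanishing second moments enforce linear equations and complementarity, as in Burer (2009) and Natarajan et al. (2011). Creating a gap at the second level with a pseudorandom structure goes back to Umans (1999), who used dispersers; we use a list-decodable code. The new ingredient is a set of rare, distant atoms that conceals the typical value of $c$ from its first two moments.

In this paper, we first recall why the model with $\mathcal F^{\preceq}$ is tractable. We then show that $\mathcal F^=$ can simulate the feasible set of any 0–1 program with a known feasible point (Theorem 1). This strengthens the NP-hardness of the probability bound to a gap of $\delta$ versus $1-\delta$ (Theorem 2). The main result is the $\Sigma_2^p$-hardness of approximating $(P_\epsilon)$ (Theorem 3), and Theorem 4 gives the matching upper bound. Section 5 draws the consequences for reformulations.

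## 3 Uncertainty sets with a covariance bound and nonnegative support

This section serves as a comparison. It uses a standard two-point argument, and we claim no novelty for it.

**Assumption 1.** The uncertainty set is $\mathcal F^{\preceq}$, with rational $\mu>0$ and $\Gamma\succ0$.

**Proposition 1.** Given Assumption 1, the chance constraint in (1) holds if and only if $g(t,c)\le t_0$ for every $c$ in
$$C_\epsilon=\Big\{c:\ 0\le c\le\mu/\epsilon,\ \ (c-\mu)^\top\Gamma^{-1}(c-\mu)\le\tfrac{1-\epsilon}{\epsilon}\Big\}.$$

*Proof.* Suppose that $E=\{g(t,c)>t_0\}$ has probability greater than $\epsilon$ under a law in $\mathcal F^\preceq$. Put $\chi=\epsilon 1_E/\mathbb P(E)\in[0,1]$ and $\hat c=\mathbb E[\chi c]/\epsilon$. Then $g(t,\hat c)>t_0$ and $0\le\hat c\le\mu/\epsilon$. For every $x$,
$$\epsilon^2\big(x^\top(\hat c-\mu)\big)^2=\operatorname{Cov}(\chi,x^\top c)^2\le\epsilon(1-\epsilon)\,x^\top\Gamma x.$$
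Hence $\hat c\in C_\epsilon$.

Conversely, let $\hat c\in C_\epsilon$ satisfy $g(t,\hat c)>t_0$. The law with mass $\epsilon$ at $\hat c$ and mass $1-\epsilon$ at $(\mu-\epsilon\hat c)/(1-\epsilon)$ lies in $\mathcal F^\preceq$. Merge the first atom with a small part of the second at their barycenter. This preserves the mean, does not increase the covariance, and makes the violation probability exceed $\epsilon$. ∎

Since $C_\epsilon\subseteq\mathbb R_+^I$, the function $\max_{c\in C_\epsilon}g(t,c)$ is convex in $\log t$, and a second-order cone program evaluates it. The ellipsoid method therefore solves $(P_\epsilon)$ to any accuracy in polynomial time. The NP-hardness that Liu et al. mention for this case is that of general copositive constraints and is not inherent in the model.

## 4 Uncertainty sets with exact covariance and nonnegative support

Call a finitely supported law *regular* if no nonzero polynomial of degree at most two vanishes on its support.

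**Assumption 2.** The uncertainty set is $\mathcal F^=$, where $\mu$ and $\Gamma$ are the mean and covariance of a regular rational law $\hat F$ on $\mathbb R_+^I$. The law $\hat F$ is part of the input.

Under this assumption $\mu>0$ and $\Gamma\succ0$. Every small perturbation of $(\mu,\Gamma)$ is realized by changing the weights of $\hat F$, so the moments are strictly feasible. Our lower bounds are thus unrelated to the difficulty of deciding whether $\mathcal F^=$ is empty.

We obtain regular laws by mixing. Let $U$ be uniform on the points $0$, $e_j$ and $e_j+e_l$ ($j\le l$). Values at these points determine a quadratic polynomial, so
$$F^\theta=(1-\theta)F+\theta U$$
is regular for every finitely supported $F$ and every $\theta\in(0,1)$. If $F_1$ and $F_2$ have the same first two moments, so do $F_1^\theta$ and $F_2^\theta$. If a quadratic polynomial $Q$ is nonnegative on the orthant, then by Markov's inequality every law $P$ on the orthant with the moments of $F^\theta$ satisfies
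$$P(Q\ge1)\le\mathbb E_FQ+\theta\,\mathbb E_UQ. \tag{2}$$

### 4.1 Moments that simulate a 0–1 program

**Theorem 1.** Let $V=\{z\in\{0,1\}^d:Az\le b\}$ have integer data, and let a point $z^\circ\in V$ be given. Let $\beta,\eta\le1/2$ be reciprocals of positive integers. One can construct in polynomial time a finitely supported rational law $F$ on some $\mathbb R_+^n$, $n\ge d$, and a quadratic polynomial $Q$, nonnegative on $\mathbb R_+^n$, with the following properties.

(a) For every $z\in V$ there is a law $F_z$ on $\mathbb R_+^n$, with the same mean and covariance as $F$, under which $(c_1,\dots,c_d)=z$ with probability at least $1-\beta$.

(b) $\mathbb E_FQ\le3\beta$.

(c) If $c\ge0$ and $Q(c)<1$, then some $z^*\in V$ satisfies $|c_j-z_j^*|\le\eta$ for all $j\le d$.

*Proof.* We work with a vector $u=(z,\bar z)\in\mathbb R^{2d}$ and two flags $\phi=(\phi_1,\phi_2)$. Call $u$ *complementary* if $z_j\bar z_j=0$ for all $j$. Write the system
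$$b-Az\ge0,\qquad \pm(z_j+\bar z_j-1)\ge0\quad(j=1,\dots,d)$$
as $\ell_r(u)\ge0$, $r=1,\dots,m$. Let $W$ consist of the complementary vectors among $0$, $e_j$ and $e_j+e_l$ ($j\le l$) in $\mathbb R^{2d}$. Put
$$\lambda=108\,d^2|W|/\beta,\qquad N=\max_{r,\ u\in W}|\ell_r(\lambda u)|,$$
and define the set of *rare points* $(\phi,u)$ by
$$\mathcal R=\{(1,0),(0,1),(1,1)\}\times\lambda W.$$

The vector $c=(u,\phi,\bar\phi,s)$ is the affine image of $(\phi,u)$ given by
$$\bar\phi_l=1-\phi_l,\qquad s_r=\ell_r(u)+N(\phi_1+\phi_2). \tag{3}$$
For $z\in V$ write $u_z=(z,\mathbf 1-z)$. The images of the rare points and of the points $(0,u_z)$ are nonnegative. Let $F$ be the image of
$$(1-\beta)\,\delta_{(0,u_{z^\circ})}+\beta\operatorname{Unif}(\mathcal R), \tag{4}$$
where $\delta_x$ is the unit mass at $x$.

*Property (a).* Fix $z\in V$, and let $J$ be the support of $u_z$, so that $|J|=d$. Let $\Delta_j$ be the forward difference with step $\lambda e_j$. For every polynomial $f(u)$ of degree at most two, Newton's formula gives
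$$f(u_z)-f(0)=\frac1\lambda\sum_{j\in J}\Delta_jf(0)+\frac{1-\lambda}{2\lambda^2}\sum_{j\in J}\Delta_j^2f(0)+\frac1{\lambda^2}\sum_{\substack{j<l\\ j,l\in J}}\Delta_j\Delta_lf(0).$$
Since $u_z$ is complementary, the right side evaluates $f$ only on $\lambda W$. It therefore equals $\int f\,d\nu_z$ for a signed measure $\nu_z$ on $\lambda W$, independent of $f$. The total variation of $\nu_z$ is at most
$$2d/\lambda+2d/\lambda+2d^2/\lambda^2\le6d^2/\lambda.$$

Define a signed measure on $\mathcal R$ by
$$\sigma_z=\big(\delta_{(1,0)}+\delta_{(0,1)}-\delta_{(1,1)}\big)\otimes\nu_z.$$
Its total variation is at most $18d^2/\lambda$. If $p(\phi,u)$ has degree at most two, then $p(\phi,u_z)-p(\phi,0)$ is affine in $\phi$. Hence
$$\int p\,d\sigma_z=p(0,u_z)-p(0,0). \tag{5}$$

Now consider
$$(1-\beta)\,\delta_{(0,u_z)}+\beta\operatorname{Unif}(\mathcal R)+(1-\beta)(\sigma_{z^\circ}-\sigma_z). \tag{6}$$
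By (5), the measures (4) and (6) give the same integral to every polynomial of degree at most two. The middle term of (6) gives each rare point mass $\beta/(3|W|)$. The last term changes this mass by at most $36d^2/\lambda=\beta/(3|W|)$. So (6) is a probability law, and its image $F_z$ has property (a).

*Property (b).* Regard the coordinates of $c=(u,\phi,\bar\phi,s)$ as free variables. Let $R(c)$ be the sum of the squared residuals of the equations (3), plus
$$\phi_1\bar\phi_1+\phi_2\bar\phi_2+\sum_jz_j\bar z_j.$$
Then $R$ is nonnegative on the orthant and vanishes on the support of $F$. Let $\kappa_A$ be one plus the largest $\ell_1$-norm of a row of $A$, and set
$$\tau=\frac{\eta}{(2N+2)\kappa_A}\le\frac14,\qquad Q=2(\phi_1+\phi_2)+R/\tau^2.$$
We have $\mathbb E_FQ=8\beta/3\le3\beta$.

*Property (c).* Suppose $c\ge0$ and $Q(c)<1$. Then $\phi_l<1/2$ and $R<\tau^2$. It follows that $\bar\phi_l\ge1-\phi_l-\tau\ge1/4$, so $\phi_l\le4\tau^2\le\tau$. Since $s_r\ge0$, we obtain
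$$\ell_r(u)\ge-(2N+1)\tau\qquad\text{for all }r.$$
In particular $|z_j+\bar z_j-1|\le(2N+1)\tau$. Also $\min(z_j,\bar z_j)<\tau$. Thus $z$ is within $(2N+2)\tau\le\eta$ of a 0–1 vector $z^*$ in each coordinate.

Every entry of $b-Az^*$ is an integer and is at least $-(2N+2)\kappa_A\tau=-\eta>-1$. Hence $z^*\in V$. ∎

### 4.2 Fixed decision case

**Theorem 2.** Fix $\delta\in(0,1/2)$. Given Assumption 2, it is NP-hard to distinguish
$$\sup_{F\in\mathcal F^=}\mathbb P_F(c_1>\tfrac12)\ge1-\delta\qquad\text{from}\qquad\sup_{F\in\mathcal F^=}\mathbb P_F(c_1>\tfrac12)\le\delta.$$

*Proof.* Given a CNF formula in variables $x$, let $V$ consist of the 0–1 vectors $(z_1,x)$ for which every clause has at least $z_1$ true literals. Then $0\in V$, and some point of $V$ has $z_1=1$ exactly when the formula is satisfiable.

Apply Theorem 1 with $\beta\le\delta/4$ and $\eta=1/4$. Take $\hat F=F^\theta$, where $\theta\le\beta$ and $\theta\,\mathbb E_UQ\le\beta$. If the formula is satisfiable, some $F_z^\theta$ has $c_1=1$ with probability at least $(1-\beta)^2\ge1-\delta$. Otherwise $c_1>1/2$ implies $Q\ge1$, and (2) bounds the probability of this event by $4\beta\le\delta$. ∎

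### 4.3 Optimization case

**Theorem 3.** For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, given Assumption 2, it is $\Sigma_2^p$-hard to distinguish
$$\operatorname{val}(\delta)\le1\qquad\text{from}\qquad\operatorname{val}(1-\delta)\ge I^\gamma.$$
This holds with exponents $a_{ij}\in\{0,1\}$ and all numbers written in unary. It also holds when the $w_i$ are positive affine functions of $\xi\in\Xi$ instead of monomials.

Since $\operatorname{val}$ is nonincreasing, the same gap applies to $\operatorname{val}(\epsilon)$ for every $\epsilon\in[\delta,1-\delta]$.

*Proof.* We use two published results.

* Given a Boolean formula $\psi(y,x)$ with $y\in\{0,1\}^k$, call $y$ *refuted* if $\psi(y,x)$ is true for some $x$. Deciding whether an unrefuted $y$ exists is $\Sigma_2^p$-complete (Stockmeyer, 1976).
* Let $q$ be prime, $1\le k<q$, and let $Z\subseteq\mathbb F_q^2$ have at most $q$ points. All polynomials of degree at most $k$ whose graphs meet $Z$ in more than $\sqrt{kq}$ points can be listed in time polynomial in $q$ (Guruswami and Sudan, 1999).

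The decision will assign a probability vector to each position of a codeword. If almost all of these vectors are spread out, a random test makes the posynomial large. Otherwise the adversary can select their large entries, provided it can refute every $y$ whose codeword is close to the selection.

*Step 1: parameters.* Let $\alpha\ge2$ be the length of $\psi$, and assume $k\ge1$. Fix an integer $D\ge8/\delta$ and put
$$\beta=1/D,\qquad L=8D^2,\qquad B=5D\alpha,\qquad\Lambda=B^L.$$
Choose a prime $q\in[\Lambda^2k,\,2\Lambda^2k]$, and put $\eta=1/(3q\Lambda)$. Since $L$ is a constant, $\Lambda$ and $q$ are polynomial in $\alpha$.

There is one decision variable $t_{ia}=\Lambda^{\xi_{ia}}$ for each $(i,a)\in\mathbb F_q^2$, and
$$\Xi=\Big\{\xi\ge0:\ \sum_a\xi_{ia}=1\ \text{ for every }i\in\mathbb F_q\Big\}.$$
For $h=(h_1,h_2)\in\mathbb F_q^2$ define
$$H_h=\big\{a\in\mathbb F_q:\ h_1a+h_2\in\{0,\dots,\lfloor q/D\rfloor-1\}\big\},\qquad \xi_i(H_h)=\sum_{a\in H_h}\xi_{ia}.$$
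For uniform $h$, the events $\{a\in H_h\}$ are pairwise independent. Each has probability $\rho=\lfloor q/D\rfloor/q\in[\beta/2,\beta]$.

*Step 2: the sets available to the adversary.* For $y\in\{0,1\}^k$, let $G_y\subseteq\mathbb F_q^2$ be the graph of $f_y(X)=\sum_{l=1}^ky_lX^l$. Define
$$\mathcal S=\big\{Z\subseteq\mathbb F_q^2:\ |Z|\le q,\ \text{and every $y$ with $|Z\cap G_y|>\sqrt{kq}$ is refuted}\big\}.$$
Membership in $\mathcal S$ has a polynomial-time verifier. It lists the relevant $y$ by the decoding algorithm, then reads a refutation of each from the certificate. It accepts $Z=\emptyset$ with any certificate.

Convert the verifier into a circuit. Describe each gate by linear inequalities in 0–1 variables, and require the output to be $1$. This gives a system $V$ of polynomial size, with bounded integer coefficients, whose projection on the first $q^2$ coordinates is $\{1_Z:Z\in\mathcal S\}$. Evaluating the circuit at $Z=\emptyset$ gives a point $z^\circ\in V$.

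*Step 3: the instance.* Apply Theorem 1 to $V,\beta,\eta$, and obtain $F$ and $Q$. Denote the resulting random vector by $c'$, its first $q^2$ coordinates by $c'_{ia}$, and the sum of its other coordinates by $S(c')$. Put $\zeta=\beta/\lceil1+\mathbb E_FS\rceil$.

Let $c''=(c''_{ih})$ be indexed by $\mathbb F_q\times\mathbb F_q^2$, and let $G$ be the uniform law on the $q^3$ unit vectors of this space. For $c=(c',c'')$ define
$$\mathcal L(\xi,c)=\frac1q\sum_{i,a}c'_{ia}\Lambda^{\xi_{ia}}+\sum_{i,h}c''_{ih}\Lambda^{\xi_i(H_h)}+\zeta S(c'). \tag{7}$$
The monomials in (7) are $t_{ia}$, $\prod_{a\in H_h}t_{ia}$ and $1$. The reference law is
$$\hat F=(F\otimes G)^\theta,\qquad\theta=\beta\big/\big\lceil\mathbb E_U[Q+\zeta S]+4+2/\eta^2\big\rceil.$$

We take $g=\mathcal L/5$. The positive constant factors in this expression can be absorbed into the coordinates of $c$. Such a rescaling preserves the orthant, regularity and equality of moments, so we continue to work with (7).

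*Step 4: some $y$ is unrefuted.* Choose $\xi=1_{G_y}$. Let $X$ be the sum of the $c''_{ih}$ with $f_y(i)\in H_h$, and let $Y$ be the sum of the other $c''_{ih}$. The second sum in (7) is then $\Lambda X+Y$. Put
$$Q_y=Q(c')+\zeta S(c')+2X+\frac{XY+(X+Y-1)^2}{\eta^2}.$$
Each term is nonnegative on the orthant.

Under $F\otimes G$, the last term vanishes and $\mathbb EX=\rho\le\beta$. So the expectation of $Q_y$ is at most $3\beta+\beta+2\beta$. On the support of $U$ we have $X+Y\le2$, which gives $\theta\,\mathbb E_UQ_y\le\beta$. By (2), every $P\in\mathcal F^=$ satisfies
$$P(Q_y\ge1)\le7\beta\le\delta. \tag{8}$$

Suppose now that $c\ge0$ and $Q_y(c)<1$. By Theorem 1(c), there is $Z\in\mathcal S$ with $c'_{ia}\le1_Z(i,a)+\eta$ for all $i,a$. As $y$ is unrefuted, $|Z\cap G_y|\le\sqrt{kq}$. The first term of (7) is therefore at most
$$\frac{q+\Lambda\sqrt{kq}}q+q\Lambda\eta\le2+q\Lambda\eta.$$
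Next, $X<1/2$ and $|X+Y-1|<\eta\le1/4$ give $1/4<Y\le1+\eta$. Together with $XY<\eta^2$, this yields $X\le\eta$. Finally, $\zeta S<1$. Thus
$$\mathcal L\le4+(q\Lambda+\Lambda+1)\eta\le5.$$
With (8), this proves $\operatorname{val}(\delta)\le1$.

*Step 5: every $y$ is refuted.* Now $\mathcal S$ contains every set of at most $q$ points. Fix any $\xi\in\Xi$, and call $i$ *heavy* if $\max_a\xi_{ia}>1/L$.

Suppose first that at least $\beta q$ indices are heavy. Let $Z$ contain one pair $(i,a)$ with $\xi_{ia}>1/L$ for each heavy $i$. Choose $z\in V$ projecting to $1_Z$. The law $(F_z\otimes G)^\theta$ belongs to $\mathcal F^=$, since the cross moments of a product law depend only on the means. With probability at least $(1-\beta)^2$ it gives $(c'_{ia})=1_Z$, and then
$$\mathcal L\ge\beta\Lambda^{1/L}=\beta B=5\alpha.$$

Suppose instead that fewer than $\beta q$ indices are heavy. If $i$ is not heavy and $h$ is uniform, then $\xi_i(H_h)$ has mean $\rho$ and variance
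$$\rho(1-\rho)\sum_a\xi_{ia}^2\le\rho/L.$$
Chebyshev's inequality gives
$$\mathbb P\big(\xi_i(H_h)\le\rho/2\big)\le\frac4{\rho L}\le\beta.$$
Since $\rho/2\ge1/L$, at least a fraction $(1-\beta)^2$ of the pairs $(i,h)$ satisfy $\Lambda^{\xi_i(H_h)}\ge B$. Under $\hat F$ itself, $\mathcal L\ge B\ge5\alpha$ therefore holds with probability at least $(1-\beta)^3$.

In both cases, some law in $\mathcal F^=$ gives $\mathbb P(g<\alpha)\le3\beta<\delta$. Since $\xi$ was arbitrary, $\operatorname{val}(1-\delta)\ge\alpha$.

*Step 6: size and the linear case.* The construction takes time polynomial in $\alpha$. All numerators and denominators in the instance, including those produced in Theorem 1, are polynomially bounded. In particular $I\le\alpha^{1/\gamma}$ for some $\gamma>0$ depending only on $\delta$.

For the linear case, replace each $\Lambda^x$ in (7) by $1+(\Lambda-1)x$. The two functions agree at $x\in\{0,1\}$, so Step 4 is unchanged. The affine function is at least $\Lambda^x$ on $[0,1]$, so Step 5 remains valid. ∎

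**Remark 1.** The hardness persists if the covariance is known only to inverse-polynomial relative accuracy. Replace $\operatorname{Cov}c=\Gamma$ by
$$(1-\omega)\Gamma\preceq\operatorname{Cov}c\preceq\Gamma.$$
Step 5 survives because the set is larger. In Step 4, $\mathbb EQ_y$ changes by at most $\omega\operatorname{tr}\Gamma$ times the spectral norm of the quadratic part of $Q_y$. For a suitable $\omega=1/\operatorname{poly}(I)$, this change is at most $\beta$, and $8\beta\le\delta$. The choice $\omega=1$ gives the tractable model of Section 3.

### 4.4 A matching upper bound

A gap problem belongs to $\Sigma_2^p$ if some language in $\Sigma_2^p$ contains all instances of the first kind and none of the second.

**Theorem 4.** Fix $\delta\in(0,1/2)$ and $\alpha>1$. Given Assumption 2 and the input conventions of Section 1, distinguishing $\operatorname{val}(\delta)\le1$ from $\operatorname{val}(1-\delta)\ge\alpha$ is $\Sigma_2^p$-complete.

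*Proof.* Hardness follows from the proof of Theorem 3 after padding $\psi$. For membership, fix a rational $\kappa>1$ with $\kappa^4<\alpha$. Write $w(\xi)$ for the vector of monomials. For rational $\xi$, compute in polynomial time a rational vector $\tilde w(\xi)$ within a factor $\kappa$ of $w(\xi)$ in each coordinate. Consider the following $\Sigma_2^p$ statement:

> There is a rational $\xi\in\Xi$ of polynomial length such that every finitely supported rational law $P\in\mathcal F^=$ of polynomial length satisfies $P(c^\top\tilde w(\xi)>\kappa^3)\le1/2$.

If $\operatorname{val}(\delta)\le1$, some $\xi^*$ is feasible at risk level $\delta$ with $t_0=\kappa$. Write $\xi^*$ as a convex combination of at most $M+1$ vertices of $\Xi$ and round the weights. This gives $\xi\in\Xi$ of polynomial length with $w(\xi)\le\kappa w(\xi^*)$. Then $\tilde w(\xi)\le\kappa^2w(\xi^*)$, so the statement holds.

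Suppose that $\operatorname{val}(1-\delta)\ge\alpha$, and fix any rational $\xi\in\Xi$. Since $t_0=\kappa^4$ is infeasible at risk level $1-\delta$, some $P\in\mathcal F^=$ gives probability greater than $1-\delta$ to
$$E=\{c^\top\tilde w(\xi)>\kappa^3\}.$$
We replace $P$ by a short rational law. By Richter's theorem (1957), the integrals of $n$ integrable functions can be reproduced by a nonnegative measure with at most $n$ atoms. Apply it to the monomials of degree at most two and to $1_E$. We may then assume that $P$ has $O(I^2)$ atoms $c^l\ge0$, with masses $p_l$.

The vectors $b^l=\sqrt{p_l}\,(1,c^l)$ satisfy $\sum_lb^l(b^l)^\top=\hat M$, where $\hat M$ is the moment matrix of $\hat F$. Their entries are thus at most $\sqrt{\operatorname{tr}\hat M}$. Round them to a grid of rational width $\tau\le1$, as follows. Round the last $I$ entries up. Round the first entry down if it is at least $\tau$, and replace it by $\tau$ otherwise.

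The rounded vectors define a rational measure $\tilde P$ on the orthant. Every atom in $E$ with $\sqrt{p_l}\ge\tau$ stays in $E$. For a number $C$ of polynomial bit length, the moments of $\tilde P$ differ from $\hat M$ by at most $C\tau$ entrywise, and $\tilde P(E)\ge1-\delta-C\tau$.

By regularity, the moment error can be cancelled by a rational signed measure $\sigma$ on the support of $\hat F$. By Cramer's rule, we can take its weights to be at most $C'\tau$ in absolute value, with $C'$ of polynomial bit length. Fix a rational $\omega>0$ with $(1-\omega)(1-\delta)>1/2$, and put
$$P'=(1-\omega)\tilde P+\big[(1-\omega)\sigma+\omega\hat F\big].$$
For a sufficiently small $\tau$ of polynomial bit length, the bracket is a nonnegative measure and $P'(E)>1/2$. The law $P'$ has polynomial length and moment matrix $\hat M$. Hence the statement fails. ∎

## 5 Consequences for reformulations

By a *well-bounded copositive program* we mean the minimization of a linear function, with rational data, under finitely many constraints of three kinds:

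* linear matrix inequalities;
* copositivity of matrices that depend affinely on the variables;
* inequalities $e^{\ell(x)}\le\ell'(x)$, with $\ell$ and $\ell'$ affine.

These are the kinds of constraint in the convex subproblems of Liu et al. (2019, Section 6.1). We also require rational numbers $0<r<R$, supplied with the program, such that the feasible set contains a ball of radius $r$ and lies within distance $R$ of the origin.

**Corollary 1.** Fix $\delta\in(0,1/2)$ and an integer $\alpha\ge1$. Suppose that a polynomial-time algorithm maps every instance satisfying Assumption 2 to a minimization problem whose optimal value $\hat v$ satisfies
$$\alpha^{-1}\operatorname{val}(1-\delta)\le\hat v\le\alpha\operatorname{val}(\delta). \tag{9}$$

(a) If the output is always a rational mixed-integer linear program, then $\Sigma_2^p=\mathrm{NP}$.

(b) If the output is always a well-bounded copositive program, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

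In either case the polynomial hierarchy collapses.

*Proof.* Apply Theorem 4 with gap $3\alpha^2$. It is then $\Sigma_2^p$-hard to distinguish $\hat v\le\alpha$ from $\hat v\ge3\alpha$. For a mixed-integer linear program, the first condition is in NP, which proves (a).

A rational symmetric matrix $Y$ that is not copositive has a rational witness $x\ge0$ of polynomial length with $x^\top Yx<0$ (Vavasis, 1990). An NP oracle finds such a witness bit by bit, and the witness gives a separating hyperplane. The other constraints admit weak separation in polynomial time. For a well-bounded convex set, weak separation yields weak optimization in polynomial time (Grötschel et al., 1988). So $\hat v$ can be computed to within $1/2$ using an NP oracle, which proves (b). ∎

Condition (9) holds for every exact reformulation at a risk level in $[\delta,1-\delta]$. It also allows a constant loss in the objective together with a change of the risk level from, say, $0.01$ to $0.99$.

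## Conclusion

For nonnegative coefficients, replacing a covariance bound by an exact covariance changes a polynomially solvable chance constrained geometric program into a $\Sigma_2^p$-hard one. Unless the polynomial hierarchy collapses, the gap noted by Liu, Lisser and Chen cannot be closed by any efficiently constructed, well-bounded copositive program, or by a mixed-integer linear program.

Our instances have growing dimension, some negative correlations, and rare large values. The results do not cover uncorrelated or nonnegatively correlated coefficients. They also do not exclude formulations that combine copositive constraints with integer variables or other nonconvex constraints.
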